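# From Contracts to Automata — A Proof by Unique Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To verify that two agents respect a contract, one can translate the contract into an automaton that detects its violations. Kharraz, Azzopardi, Schneider and Leucker give such a translation for $c\mathcal{DL}$, a deontic logic with reparations, regular triggers, guards and tail recursion. We give a short proof of its correctness. The semantics of a contract is the only solution of a finite system of language equations, and the automaton solves this system by construction. The argument covers all tail-recursive contracts and also yields uniqueness and disjointness of verdicts. As printed, the correctness theorem is false because of two slips, in the semantics of guards and in the translation of variables. We prove it with these corrected and with two boundary conventions made explicit.

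## 1 Introduction

A contract between two agents says what each must, may and must not do, and what is owed after a breach. If a finite automaton recognises the breaches, then checking the agents against the contract is a reachability problem. Kharraz et al. [5] follow this route for their logic $c\mathcal{DL}$. Their main result [5, Theorem 4.1] states that an infinite interaction is a model of a contract $C$ exactly when it never drives the automaton $aut(C)$ into its rejecting state.

Their proof is a structural induction with this statement as the hypothesis, and it meets two obstacles. Sequence and reparation depend on the exact moment at which a subcontract ends, which the hypothesis does not record. Also, the body of a recursion has a free variable, so the hypothesis does not apply to it. Separately, [5] uses an unrolling lemma and two further inductions to argue that a contract has at most one verdict on any interaction.

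In this paper we read the semantics as a system of equations, with one pair of unknown languages for each subcontract. The proof then has two steps.

1. The system has only one solution, since two solutions cannot have a shortest word on which they differ.
2. The words leading from the entry state of each subcontract to its two exit states form a solution.

The second step uses no induction hypothesis about the semantics. Recursion is its easiest case, because a tail-recursive variable has the same exits as its binder. Uniqueness and disjointness of verdicts then follow from the determinism of the automaton.

We keep the whole logic and the construction of [5], subject to two necessary corrections. A guard must not be satisfied again after its contract has been satisfied, and the jump for a variable must start at the state where the variable is reached. We also fix two conventions, concerning the empty prefix and the exits of products. The appendix explains all four points and gives counterexamples to the printed statement.

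Section 2 fixes notation, Section 3 presents the logic and its equations, and Section 4 proves correctness and applies it to model checking. Section 5 discusses related work and Section 6 concludes.

## 2 Preliminaries

**Traces.** Let $\Sigma$ be a finite set of actions, let $\Sigma_{0,1}=\{a_p \mid a\in\Sigma,\ p\in\{0,1\}\}$, and let $\Gamma=2^{\Sigma_{0,1}}$. An *interaction* is a pair of traces over $2^\Sigma$ of equal length, one for each party. We identify it with the word over $\Gamma$ whose $i$th letter contains $a_p$ when party $p$ attempts $a$ at time $i$. For $L\subseteq\Gamma^+$, the set $\min L=L\setminus L\Gamma^+$ consists of the words of $L$ with no proper prefix in $L$.

**Automata.** Automata read letters of $\Gamma$ and may have rejecting states. The language $L(A)$ consists of the infinite words no prefix of which reaches a rejecting state. In a *synchronous product*, both components move on each letter. In a *relaxed product*, a component that cannot move may also wait while the other moves.

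**Regular Expressions.** Expressions are built from Boolean conditions on one letter using choice, sequence and Kleene plus, so $L(re)\subseteq\Gamma^+$. The tight matches, the pending words and the first mismatches of $re$ are

$$
\begin{aligned}
TL&=\min L(re),\\
cl&=\{\varepsilon\}\cup\{u \mid u\text{ is a proper prefix of a word of }TL\},\\
\overline{cl}&=(cl\cdot\Gamma)\setminus(cl\cup TL).
\end{aligned}
$$

The expression $re$ will be clear from the context.

To obtain the automaton $A(re,q,x,y)$, take a complete deterministic automaton for $L(re)$ with initial state $q$, and add states $x,y$, possibly equal, without outgoing transitions. Redirect to $x$ every transition into an accepting state. Redirect to $y$ every transition into a state from which no accepting state is reachable. The words leading to $x$, to $y$ and to the other states are then $TL$, $\overline{cl}$ and $cl$ respectively. If $x=y$, the first two sets are merged.

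## 3 The Logic and Its Equations

**Definition 3.1 (Syntax [5]).** Norms and contracts are given by

$$
\begin{aligned}
N&::=O_p(a)\mid F_p(a)\mid P_p(a)\mid\top\mid\bot,\\
C&::=N\mid C;C\mid C\blacktriangleright C\mid\langle re\rangle C\mid C\wedge C\mid re\bowtie C\mid X\mid rec\,X.C .
\end{aligned}
$$

The operators are sequence, reparation, trigger, conjunction, guard and recursion. A contract is *closed* if it has no free variable. Contracts must be tail recursive, which we spell out as follows.

- **(R1)** The left operand of a sequence or reparation is closed, as is every operand of a conjunction or guard.
- **(R2)** The body of a recursion is not a variable.

The further syntactic restrictions of [5] will not be needed.

### 3.1 Informative Semantics

Each norm $N$ has a set $ok(N)$ of letters that comply with it. The obligation $O_p(a)$ requires both $a_0$ and $a_1$. The prohibition $F_p(a)$ requires that one of them be absent. The permission $P_p(a)$ requires $a_{1-p}$ whenever $a_p$ is present. Finally, $ok(\top)=\Gamma$ and $ok(\bot)=\emptyset$.

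For closed $C$, let $S(C),V(C)\subseteq\Gamma^+$ be the sets of finite interactions that *informatively satisfy* and *informatively violate* $C$. They are defined in Figure 1, where $S,V$ stand for the languages of $D$, and $S',V'$ for those of $D'$.

| Contract | Satisfaction | Violation |
|---|---|---|
| $N$ | $ok(N)$ | $\Gamma\setminus ok(N)$ |
| $D;D'$ | $SS'$ | $V\cup SV'$ |
| $D\blacktriangleright D'$ | $S\cup VS'$ | $VV'$ |
| $\langle re\rangle D'$ | $\overline{cl}\cup TL\cdot S'$ | $TL\cdot V'$ |
| $D\wedge D'$ | $(S\cap S'\Gamma^*)\cup(S\Gamma^*\cap S')$ | $\min(V\cup V')$ |
| $re\bowtie D$ | $\big((TL\cup\overline{cl})\setminus(S\cup V)\Gamma^+\big)\cup(cl\cap S)$ | $cl\cap V$ |
| $rec\,X.D$ | $S(D[X/rec\,X.D])$ | $V(D[X/rec\,X.D])$ |

*Fig. 1. Informative semantics. The notation $D[X/R]$ replaces the free occurrences of $X$ by $R$.*

This is [5, Fig. 1] written with concatenation in place of positions. The guard row contains our first correction: it has $(S\cup V)\Gamma^+$ where [5] has $V\Gamma^+$.

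**Definition 3.2 (Models [5]).** An infinite interaction $w$ *models* $C$, written $w\models C$, if no prefix of $w$ lies in $V(C)$.

### 3.2 The Equations of a Contract

Fix a closed contract $C$. A *node* is an occurrence of a subcontract in $C$.

**Definition 3.3 (System of a contract).** The *system of $C$* has a pair of unknown subsets of $\Gamma^+$ for each node. The pair of a recursion equals that of its body, and the pair of a variable equals that of its binder. Every other node has the two equations in its row of Figure 1.

**Example 3.1.** Take $rec\,X.\big((O_1(a)\blacktriangleright O_0(c));X\big)$, which is the contract of [5, Fig. 4] up to renaming. Let $\alpha=ok(O_1(a))$ and $\beta=ok(O_0(c))$, and write bars for complements in $\Gamma$. At the root the system gives
$$S=(\alpha\cup\bar\alpha\beta)S,\qquad V=\bar\alpha\bar\beta\cup(\alpha\cup\bar\alpha\beta)V.$$
Hence $S=\emptyset$ and $V=(\alpha\cup\bar\alpha\beta)^*\bar\alpha\bar\beta$.

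**Lemma 3.1 (Unique solution).** *The system of $C$ has exactly one solution, and its value at the root is $(S(C),V(C))$.*

*Proof.* Working down from the root, turn each node $D$ into a closed contract $\hat D$ by replacing each free variable with $\hat R$, where $R$ is its binder. If $R=rec\,X.D$, then $\hat X=\hat R$, and $\hat D$ is the unfolding of $\hat R$. Substitution commutes with the other operators. So the pairs $(S(\hat D),V(\hat D))$ form a solution, and $\hat C=C$.

Suppose two solutions differ, and let $u$ be a shortest word on which they disagree at some node. A variable has the pair of its binder, so they disagree on $u$ at a node that is not a variable. Let $D$ be a smallest such node.

The equations of $D$ decide the membership of $u$ from the memberships of $u$ and of shorter words at the children of $D$. The operand $D'$ of a sequence, reparation or trigger is consulted only on shorter words, since a nonempty prefix is removed first. Every other child is smaller than $D$ and, by (R1) and (R2), is not a variable. The solutions therefore agree on everything consulted, and so on $u$ at $D$. This is a contradiction. ∎

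## 4 Analysis

We now recall the construction of [5] and check that it solves the system.

### 4.1 Contracts to Automata

**Definition 4.1 (Automaton of a contract).** A node $D$ is translated into a set of transitions $\tau(D,q,g,b)$. The three distinct states $q,g,b$ are its *entry*, *good exit* and *bad exit*. With $m$ a fresh state,

$$
\begin{aligned}
\tau(N,q,g,b)&=\{q\xrightarrow{E}g\mid E\in ok(N)\}\cup\{q\xrightarrow{E}b\mid E\in\Gamma\setminus ok(N)\},\\
\tau(D;D',q,g,b)&=\tau(D,q,m,b)\cup\tau(D',m,g,b),\\
\tau(D\blacktriangleright D',q,g,b)&=\tau(D,q,g,m)\cup\tau(D',m,g,b),\\
\tau(\langle re\rangle D',q,g,b)&=A(re,q,m,g)\cup\tau(D',m,g,b),\\
\tau(rec\,X.D,q,g,b)&=\tau(D,q,g,b),\\
\tau(X,q,g,b)&=\{q\xrightarrow{\varepsilon}\text{the entry of the binder of }X\}.
\end{aligned}
$$

The last rule contains our second correction: in [5] this transition starts at $g$.

For conjunction and guard, translate each operand on fresh states of its own, remove its $\varepsilon$-transitions, and form a product whose initial pair is named $q$.

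- For $D\wedge D'$, take the relaxed product. Rename the pair of good exits to $g$, and every pair containing a bad exit to $b$.
- For $re\bowtie D$, take the synchronous product of a fresh copy of $A(re,q',x,x)$ with the automaton of $D$. Rename every pair containing $x$ to $g$. Of the remaining pairs, rename those containing the good or bad exit of $D$ to $g$ or $b$ respectively.

Pairs renamed to $g$ or $b$ lose their outgoing transitions. The automaton $aut(C)$ is $\tau(C,s_0,s_G,s_B)$ with $\varepsilon$-transitions removed and with loops on every letter at $s_G$ and $s_B$. Its initial state is $s_0$ and its only rejecting state is $s_B$.

Two facts can be read off these rules.

*Paths are deterministic.* A call to $\tau$ supplies outgoing transitions exactly to its entry and its fresh states, and the two parts of a union supply them to disjoint sets of states. Each such state receives one transition per letter, except that the entry of a variable receives a single $\varepsilon$-transition. A node passes its entry only to a left operand or a recursion body, and these are never variables. So the target of an $\varepsilon$-transition has letter transitions, and we remove the $\varepsilon$-transition by copying them to its source.

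*A closed node can be left only through its exits.* The only other transitions that could leave a node are the jumps of its free variables.

**Theorem 4.1 (Correctness).** *Let $C$ be a closed tail-recursive contract, with the semantics of Figure 1 and the automaton of Definition 4.1. A finite interaction lies in $S(C)$, respectively $V(C)$, iff its run in $aut(C)$ first enters $s_G$, respectively $s_B$, on its last letter. In particular, for every infinite interaction $w$,*
$$w\models C\iff w\in L(aut(C)).$$

*Proof.* Consider the graph $\tau(C,s_0,s_G,s_B)$ together with the separate graphs built for the operands of products, all with their $\varepsilon$-transitions. Every node has its entry and exits in one of these graphs. Follow the paths from the entry of a node $D$, stopping on first arrival at either of its exits. Let $G_D$ and $B_D$ be the sets of words that end at the good and the bad exit respectively. We check that the pairs $(G_D,B_D)$ solve the system of $C$. For norms this is the definition of $\tau$.

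*Recursion and variables.* A recursion has the same entry and exits as its body. By (R1), the way down from a binder to its variable passes only through recursion bodies and the operands $D'$ of sequences, reparations and triggers. Each of these inherits both exits from its parent. So the variable has the exits of its binder, and its only move is a silent jump to the binder's entry. All three nodes therefore have the same pair. Since the entries of other nodes have no silent moves, it also follows that no $G_D$ or $B_D$ contains $\varepsilon$.

*Sequence, reparation and trigger.* In $D;D'$ the node $D$ is closed, so a path from $q$ stays in it until it reaches $b$ or $m$. From $m$ it continues as a path of $D'$, whose exits are $g$ and $b$. Cutting at the first visit to $m$ gives the pair
$$(G_DG_{D'},\ B_D\cup G_DB_{D'}).$$
The same cut gives $(G_D\cup B_DG_{D'},\ B_DB_{D'})$ for a reparation, and $(\overline{cl}\cup TL\cdot G_{D'},\ TL\cdot B_{D'})$ for a trigger.

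*Conjunction.* Each component runs until it reaches an exit and then waits there. The product reaches $g$ when the later component reaches its good exit, and reaches $b$ as soon as either reaches its bad exit. These events exclude each other, because a component reaches at most one exit. The pair is therefore
$$\big((G_D\cap G_{D'}\Gamma^*)\cup(G_D\Gamma^*\cap G_{D'}),\ \min(B_D\cup B_{D'})\big).$$

*Guard.* The product reads a word $u$ exactly when neither component has stopped on a proper prefix of $u$. It thus ends in a pair containing $x$, which is renamed to $g$, exactly when
$$u\in(TL\cup\overline{cl})\setminus(G_D\cup B_D)\Gamma^+.$$
Otherwise it exits only when $u\in cl$ and $D$ exits on $u$. This adds $cl\cap G_D$ to the words ending at $g$, and gives $cl\cap B_D$ as the words ending at $b$.

All the equations hold, so $(G_C,B_C)=(S(C),V(C))$ by Lemma 3.1. Removing $\varepsilon$-transitions and adding the final loops does not change first arrivals at $s_G$ and $s_B$, which proves the first claim. Hence $w$ reaches $s_B$ iff it has a prefix in $V(C)$, which proves the second. ∎

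We recover Lemmas 3.1 and 3.2 of [5], for the corrected semantics, as a consequence.

**Corollary 4.1 (Unique and disjoint verdicts).** *For $C$ as above, $S(C)\cap V(C)=\emptyset$, and every interaction has at most one prefix in $S(C)\cup V(C)$.*

*Proof.* A deterministic run enters at most one of the two sinks, and has only one first arrival there. ∎

### 4.2 Model Checking

In [5] the parties are Moore machines, and their joint behaviour $M=M_0\otimes M_1$ is an automaton over $\Gamma$ without rejecting states. As usual, we assume that every state of $M$ has a successor.

**Corollary 4.2 (Model checking).** *For $C$ and $M$ as above, every infinite trace of $M$ models $C$ iff no pair containing $s_B$ is reachable in the synchronous product of $M$ and $aut(C)$.*

*Proof.* By Theorem 4.1, such a pair is reachable iff some finite trace of $M$ lies in $V(C)$. Every finite trace of $M$ extends to an infinite one. ∎

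## 5 Related Work

**Deontic logics.** The logic, the construction and the correctness statement are due to Kharraz et al. [5], whose proof is the only earlier one we know of. Their language builds on contract logics such as that of [3]. Contract automata [4] describe two-party contracts directly as automata labelled with norms. Our contribution is the proof, together with the corrections it requires.

**Equations and automata.** Identifying two objects by showing that they solve the same guarded equations is a classical method, going back to Arden [2] and Salomaa [7]. Lemma 3.1 adapts the usual shortest-word argument. We prove it directly because language equations with Boolean operations need not have unique solutions in general [6].

Wiring automata through entry and exit states is in the style of Thompson [9], and reading a variable as a pointer to its binder is standard for fixed-point calculi. Smolka et al. [8] use both a Thompson-style construction and unique fixed points for deterministic programs. Aceto et al. [1] use systems of equations to determinise recursive monitors with verdicts.

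## 6 Conclusions

We have proved the corrected translation from tail-recursive $c\mathcal{DL}$ contracts to automata correct, using one uniqueness lemma and a local check of each rule. The proof identifies the exact moments of both satisfaction and violation, so no separate study of verdicts is needed. We have not treated the blame automaton or the quantitative semantics of [5]. Adding an exit for each party would be a natural way to extend the argument to blame.

## Appendix: The Printed Definitions

This appendix accounts for our departures from the text of [5]. It is not used in the proof of Theorem 4.1.

**The guard clause.** Let
$$C=\big((\mathit{true};\mathit{true})\bowtie\top\big);O_0(a),\qquad w=\emptyset\,\{a_0,a_1\}\,\emptyset^\omega .$$
Under the printed clause, the guard is satisfied after one letter, because $\top$ is. It is satisfied again after two letters, because the expression matches and $\top$ has not been violated. The second satisfaction imposes $O_0(a)$ on the third letter, so $w\not\models C$. The automaton, however, leaves the guard after one letter and reaches $s_G$ after two.

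The printed clause therefore contradicts both Theorem 4.1 and Lemma 3.1 of [5]. Our correction requires the guarded contract to be undecided before the last letter. The quantitative semantics in [5, Fig. 3] already imposes this condition.

**The variable rule.** Under the printed rule, the state reached after satisfying $O_0(a)$ in $rec\,X.(O_0(a);X)$ has no outgoing transition. So $\{a_0,a_1\}\emptyset^\omega$ never reaches $s_B$, although its first two letters violate the contract. Our rule implements the loop described in the prose following [5, Definition 4.1].

**Two conventions.** We include $\varepsilon$ in $cl$. Otherwise a mismatch on the first letter does not belong to $\overline{cl}$, and [5] leaves the behaviour of $A(re,\ldots)$ on that letter unspecified.

We also delete the transitions out of the exits of every product, whereas [5] states this deletion only for the outermost exits. Without it, a relaxed product can leave a loop on its bad exit. For $(\bot\wedge(\top;\top))\blacktriangleright O_0(a)$, that loop would destroy the determinism asserted in [5].

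Finally, the guard correction can change the models of a contract only when a guard lies inside the left operand of a sequence, as in the counterexample above.

**Proposition A.1.** *If no guard of a closed contract $C$ occurs inside the left operand of a sequence, then $V(C)$ is the same under the printed and the corrected guard clause. For such $C$, the equivalence $w\models C\iff w\in L(aut(C))$ holds under either clause.*

*Proof.* The violation column of Figure 1 refers to satisfaction only at left operands of sequences. These are closed and contain no guard, so their languages are the same under both clauses. With those languages fixed, the two families of violation languages solve the same equations. The shortest-word argument of Lemma 3.1 shows that they coincide. ∎
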